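# Fast Rates for Mechanism Design via Machine Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism Design, Profit Maximization, Random Sampling, Fast Rates, Attribute Auctions, Limited Supply.

## Abstract

Balcan, Blum, Hartline and Mansour turn any $\beta$-approximation algorithm for an unlimited-supply pricing problem into an incentive-compatible mechanism. It earns $(1-\epsilon)\mathrm{OPT}/\beta$ with probability $1-\delta$, provided that $\mathrm{OPT}\ge \beta\frac{18h}{\epsilon^2}\ln(2|\mathcal G|/\delta)$. Here $\mathcal G$ is the class of pricing functions and $h$ bounds a single payment.

We show that $\epsilon^2$ can be replaced by $\epsilon\max(\epsilon,\delta)$, and that this dependence is optimal. At any fixed confidence the requirement becomes linear in $1/\epsilon$. The additive loss is then $O(h\ln|\mathcal G|)$, however large the market. Our mechanism calls the algorithm three times as a black box, and uses a hat-guessing strategy to profit from disagreement among the three answers.

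Given exact optimization, we also remove the assumption of unlimited supply. The linear rate holds for single-parameter bidders under every monotone production cost. At fixed confidence, the original quadratic rate holds for combinatorial bidders under every supply constraint.

## 1 Introduction

A seller who knew her customers' valuations could choose the most profitable function from a class $\mathcal G$ of pricing functions. When the valuations are private, she must earn a comparable profit without letting any bidder's report affect the offer made to that bidder. Balcan, Blum, Hartline and Mansour [3] gave a general reduction from the second problem to the first. They split the bidders at random into two groups, run a $\beta$-approximation algorithm on each, and price each group with the function found on the other. Their main result [3, Theorem 1] is that this earns $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$ with probability $1-\delta$ whenever

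$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{18h}{\epsilon^2}\,\ln\frac{2|\mathcal G|}{\delta}.$$

The factor $1/\epsilon^2$ looks unavoidable. It is the rate of agnostic learning, even at constant confidence. Moreover, every auction loses $\Omega(\sqrt{h\,\mathrm{OPT}})$ in expectation on some input, even against two prices [7].

Our main result is that the factor can be improved. In the same model, with the same black box, we reach the same conclusion whenever

$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{15h}{\epsilon\,\max(\epsilon,\delta)}\,\ln\frac{2|\mathcal G|}{\delta}$$

(Theorem 1). This requirement is weaker for all values of the parameters. For $\beta=1$ and $\delta\ge1/|\mathcal G|$, it is optimal up to a constant factor among all mechanisms (Theorem 4). We obtain the following consequences and extensions, stated here for fixed $\delta$.

**Attribute auctions.** To compete with the best pricing on $k$ markets from a family of VC-dimension $D$, it suffices to have $\tilde O(hkD/\epsilon)$ bidders. The bound in [3] is $\tilde O(hkD/\epsilon^2)$.

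**Production costs.** Balcan et al. ask which cost functions admit a solution when single-parameter bidders are served at a cost that depends on the set served. We show that every monotone cost function does, with additive loss $O(h\ln|\mathcal G|)$ (Theorem 6). This includes multicast pricing and all downward-closed feasibility constraints.

**Combinatorial auctions.** For item-pricing of $m$ goods in unlimited supply, $\tilde O(hm/\epsilon)$ bidders suffice. Limited supply is the principal open direction named in [3]. We earn a $1-\epsilon$ fraction of the best envy-free revenue in $\mathcal G$ once that revenue is of order $h\ln|\mathcal G|/\epsilon^2$, whatever the supplies (Theorem 7).

The idea of the main reduction is as follows. Suppose that functions learned on different groups of bidders disagree by a total amount $d$. The loss from overfitting is then of order $\sqrt{hd\ln|\mathcal G|}$. With three groups, each bidder has two candidate offers that were computed without his bid. We cannot give him the more profitable one with probability above $1/2$, but we can correlate our mistakes. With probability $O(\delta)$ an entire group gets its worse offers. Otherwise each bidder independently gets his better offer with probability $1/2+\Omega(\delta)$. This *wager* gains an amount of order $\delta d$, and

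$$\delta d-\sqrt{hd\ln|\mathcal G|}\ \ge\ -\frac{h\ln|\mathcal G|}{4\delta}\qquad\text{for every }d\ge 0.$$

**The scope of the improvement:** The gain over [3] is a factor of order $\delta/\epsilon$ when $\delta>\epsilon$, and a constant otherwise. Our mechanism takes $\delta$ as a parameter. Its expected loss remains of square-root order, as it must. A variant with a smaller stake has the fast rate with probability $0.99$ and also keeps the guarantee of [3], up to a constant, at every confidence level (Theorem 2). The results on costs and limited supply are not black-box reductions: they enumerate $\mathcal G$ and solve allocation problems exactly.

**Related work:** Random sampling auctions originate with Goldberg, Hartline and Wright [15], and a three-way split appears in [17]. The journal version [4] of [3] and the online-learning mechanisms of [8, 10] all have a $1/\epsilon^2$ dependence. A bid-independent mechanism is a leave-one-out predictor, and the recent minimax bound of Gao and Qian [13] for such predictors is also of square-root type.

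The closest precedents for a linear rate are the following. For a single price, the consensus auction of Goldberg and Hartline [14] already trades $\epsilon$ against $\delta$ in this way, using a profit extractor specific to that benchmark. McSherry and Talwar [19] obtain a loss logarithmic in $|\mathcal G|$ for general classes, but their mechanisms are only approximately incentive-compatible.

Packing many wrong guesses into a rare event is the idea behind the voting puzzle of Aspnes et al. [2]. Hat puzzles were brought to auctions in [1], for derandomization. Bousquet and Zhivotovskiy [9] obtain fast learning rates when abstaining is slightly cheaper than guessing. Our wager creates such an advantage in a model that does not supply one.

Random sampling has been extended to limited supply in [5, 6]. Such mechanisms need a sample of the bidders to resemble the whole market, and the guarantee of [6] has explicit terms for market shrinkage and partition discrepancy. Our mechanisms for these settings do not sample. They combine consensus and cross-checking [14, 16] with a perturbed leader [18] and a stability test in the style of [11].

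**Structure of this paper:** Section 2 fixes the model and Section 3 proves the main reduction. Section 4 applies it to attribute auctions and gives the lower bounds. Sections 5 and 6 treat production costs and combinatorial auctions, and Section 7 lists open questions.

## 2 Definitions

We use the model of [3]. There is a set $S$ of $n$ bidders, and bidder $i$ has public information $pub_i$ and private information $priv_i$. An offer $o$ made to bidder $i$ yields profit $\rho(o,priv_i)\in[0,h]$. A pricing function $g$ maps public information to offers. We write

$$g(i)=\rho(g(pub_i),priv_i),\qquad g(S')=\sum_{i\in S'}g(i),\qquad \mathrm{OPT}_{\mathcal G}=\max_{g\in\mathcal G}g(S).$$

As in [3], $|\mathcal G|$ counts the distinct profit vectors $(g(i))_{i\in S}$. When a mechanism needs to know the size of the class, we use a publicly known bound $N$ instead. A $\beta$-approximation algorithm $\mathcal A$ takes a set $S'$ of bidders and returns $g\in\mathcal G$ with $g(S')\ge\max_{g'\in\mathcal G}g'(S')/\beta$.

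**Definition 1** *A randomized mechanism is* incentive-compatible *if truthful reporting is a dominant strategy for every outcome of its coins.*

This holds in particular if, for fixed coins, the offer to bidder $i$ does not depend on $priv_i$. Our mechanisms never pay a bidder, and never leave a truthful bidder with negative utility.

### 2.1 Examples

In an *attribute auction*, $priv_i$ is a value $v_i\le h$, and an offer is a price $p\ge0$ that the bidder pays if $p\le v_i$.

A *production cost* for such an auction is a nondecreasing function $\mathrm{cost}:2^S\to[0,\infty]$ with $\mathrm{cost}(\emptyset)=0$. Sets of infinite cost are infeasible. In this setting, a function $g$ with prices $p_i=g(pub_i)$ is credited with the profit

$$F_g=\max\Big\{\sum_{i\in U}p_i-\mathrm{cost}(U)\ :\ U\subseteq\{i:v_i\ge p_i\}\Big\},\tag{1}$$

and $\mathrm{OPT}_{\mathcal G}=\max_gF_g$.

In a *combinatorial auction* there are $m$ items, $priv_i$ is a valuation on bundles, and an offer lists a price for each bundle. An *item-pricing* prices a bundle at the sum of the prices of its items.

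## 3 Generic Reductions

Fix $\delta\in(0,1)$ and let $q=\lceil4/\delta\rceil$, so that $q\le5/\delta$. The mechanism $\mathrm{RSW}_{(\mathcal G,\mathcal A)}$ (Random Sampling with a Wager) is as follows.

1. Place each bidder independently and uniformly in one of three groups $S_1,S_2,S_3$.
2. Run $\mathcal A$ on each group $S_c$ to obtain $\hat g_c$.
3. Let $i\in S_c$, and let $a<b$ be the other two indices. The *candidates* for $i$ are $\hat g_a(pub_i)$ and $\hat g_b(pub_i)$. Use a fresh fair coin to name one of them "offer 0" and the other "offer 1". The *better* candidate is the one that yields more profit from $i$, with ties going to $\hat g_a$. Let $y_i\in\{0,1\}$ be its name.
4. For each group draw $r_c$ uniformly from $\{0,\dots,q-1\}$. For $i\in S_c$ let
$$z_i=\Big(r_c+\sum_{j\in S_c\setminus\{i\}}y_j\Big)\bmod q.$$
Give bidder $i$ offer 0 with probability $z_i/(q-1)$, and offer 1 otherwise.

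For fixed coins, neither the candidates for $i$ nor the number $z_i$ depends on $priv_i$. The mechanism is therefore incentive-compatible. It does not need to know $\epsilon$, $\beta$, $h$ or $|\mathcal G|$. Apart from the three calls to $\mathcal A$, it performs $O(n)$ evaluations and arithmetic operations.

### 3.1 The Basic Analysis

Let $\xi_i=+1$ if bidder $i$ receives his better candidate, and $\xi_i=-1$ otherwise. Let $Z_c=(r_c+\sum_{j\in S_c}y_j)\bmod q$. The first lemma describes the wager.

**Lemma 1** *Condition on the groups and on $\hat g_1,\hat g_2,\hat g_3$. Then $Z_1,Z_2,Z_3$ are independent and uniform. Given their values as well, the signs $\xi_i$ are independent. For $i\in S_c$, the sign $\xi_i$ has mean $1/(q-1)$ if $Z_c\ne0$, and equals $-1$ if $Z_c=0$.*

*Proof:* Because the names are random, the $y_i$ are independent fair bits. Because the $r_c$ are uniform, the $Z_c$ are uniform and independent of each other and of these bits. Given the $Z_c$, we have $z_i=(Z_c-y_i)\bmod q$. Hence $\xi_i$ depends only on $y_i$ and on the coin used for $i$ in Step 4, which proves independence.

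If $Z_c=z\neq0$, then

$$\Pr[\xi_i=1]=\frac12\cdot\frac{z}{q-1}+\frac12\Big(1-\frac{z-1}{q-1}\Big)=\frac12+\frac1{2(q-1)}.$$

If $Z_c=0$, then $y_i=0$ leads to $z_i=0$ and offer 1, while $y_i=1$ leads to $z_i=q-1$ and offer 0. ■

Now fix any triple $\mathbf g=(g_1,g_2,g_3)$ of vectors in $[0,h]^S$. For $i\in S_c$, let $T_i=g_c(i)$. Let $P_i$ be the larger of the other two values $g_a(i),g_b(i)$ if $\xi_i=1$, and the smaller if $\xi_i=-1$. Put $T(\mathbf g)=\sum_iT_i$ and $P(\mathbf g)=\sum_iP_i$.

The profit of the mechanism is $P(\hat{\mathbf g})$, where $\hat{\mathbf g}=(\hat g_1,\hat g_2,\hat g_3)$. If $g^*$ is optimal on $S$, then

$$T(\hat{\mathbf g})=\sum_c\hat g_c(S_c)\ \ge\ \sum_c g^*(S_c)/\beta=\mathrm{OPT}_{\mathcal G}/\beta.\tag{2}$$

The next lemma compares $P$ with $T$. Its bound does not depend on the number of bidders.

**Lemma 2** *Suppose that the group of each bidder is uniform, that each sign has mean $\kappa\in[0,1]$, and that all groups and signs are independent. Let $\alpha\in[0,1]$ and $\eta>0$ satisfy $(1-\alpha)e^\eta\le1+\kappa$. Then for every fixed triple $\mathbf g$,*

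$$\mathbf E\exp\Big(\frac\eta h\big[(1-\alpha)T(\mathbf g)-P(\mathbf g)\big]\Big)\le1.$$

*Proof:* By independence it suffices to consider one bidder $i$. Let $1\ge x_1\ge x_2\ge x_3\ge0$ be the three values $g_c(i)/h$ in sorted order. The pair $(T_i,P_i)/h$ equals

- each of $(x_1,x_2)$, $(x_2,x_1)$, $(x_3,x_1)$ with probability $(1+\kappa)/6$;
- each of $(x_1,x_3)$, $(x_2,x_3)$, $(x_3,x_2)$ with probability $(1-\kappa)/6$.

The expectation is therefore a convex function $\phi(x_1,x_2,x_3)$ on the simplex with vertices $(0,0,0)$, $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$. It is enough to check these four points.

Let $u=e^{(1-\alpha)\eta}$ and $w=e^{-\eta}$. Then $uw\le1$. By convexity of the exponential,

$$u-1\le(1-\alpha)(e^\eta-1)=(1-\alpha)e^\eta(1-w)\le(1+\kappa)(1-w).$$

We have $\phi(0,0,0)=1$ and $\phi(1,1,1)=uw\le1$. At the other two vertices,

$$3\big(\phi(1,0,0)-1\big)=(u-1)-(1+\kappa)(1-w)\le0,$$

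$$3\big(\phi(1,1,0)-1\big)=(1+\kappa)(uw-1)+(1-\kappa)(u-1)-(1-w)\le-\kappa^2(1-w)\le0.\qquad■$$

**Corollary 1** *Let $\mathcal H\subseteq[0,h]^S$ be countable, with positive weights $\pi$ summing to at most 1. Both may depend on the bids but not on the coins. Fix $\alpha\in[0,1]$. With probability at least $1-\delta$, every $\mathbf g\in\mathcal H^3$ satisfies*

$$P(\mathbf g)\ \ge\ (1-\alpha)T(\mathbf g)-\frac{h}{\alpha+1/q}\Big(\ln\frac4\delta+\sum_{c=1}^3\ln\frac1{\pi(g_c)}\Big).$$

*Proof:* By Lemma 1, the event that no $Z_c$ is zero is independent of the groups and has probability at least $1-3/q\ge1-3\delta/4$. Conditioned on this event, the groups and signs are as in Lemma 2 with $\kappa=1/(q-1)$. The value $\eta=\alpha+1/q$ is admissible, because $(1-\alpha)e^\alpha\le1$ and $e^{1/q}\le q/(q-1)$. Thus

$$\sum_{\mathbf g\in\mathcal H^3}\pi(g_1)\pi(g_2)\pi(g_3)\exp\Big(\frac\eta h\big[(1-\alpha)T(\mathbf g)-P(\mathbf g)\big]\Big)$$

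has conditional expectation at most 1. By Markov's inequality, it exceeds $4/\delta$ with conditional probability at most $\delta/4$. Otherwise each term is at most $4/\delta$, which is the claim. ■

We can now prove the main theorem.

**Theorem 1** *Let $\mathcal G$ be a comparison class and $\mathcal A$ a $\beta$-approximation algorithm for it. The profit of $\mathrm{RSW}_{(\mathcal G,\mathcal A)}$ satisfies the following.*

*(a) With probability at least $1-\delta$, it is at least*
$$\frac{\mathrm{OPT}_{\mathcal G}}\beta-\frac{15h}\delta\ln\frac{2|\mathcal G|}\delta.$$

*(b) For every $\epsilon\in(0,1)$, it is at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$ with probability at least $1-\delta$, provided that*
$$\mathrm{OPT}_{\mathcal G}\ge\beta\,\frac{15h}{\epsilon\max(\epsilon,\delta)}\ln\frac{2|\mathcal G|}\delta.$$

*(c) Its expectation is at least $\mathrm{OPT}_{\mathcal G}/\beta-\sqrt{12h\ln|\mathcal G|\cdot\mathrm{OPT}_{\mathcal G}/\beta}$.*

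*Proof:* Apply Corollary 1 to the profit vectors of $\mathcal G$ with uniform weights. Since $\ln(4|\mathcal G|^3/\delta)\le3\ln(2|\mathcal G|/\delta)$, inequality (2) gives, with probability at least $1-\delta$,

$$P(\hat{\mathbf g})\ge(1-\alpha)\frac{\mathrm{OPT}_{\mathcal G}}\beta-\frac{3h}{\alpha+\delta/5}\ln\frac{2|\mathcal G|}\delta.$$

Taking $\alpha=0$ proves (a), and also (b) when $\delta\ge\epsilon$. When $\delta<\epsilon$, take $\alpha=\epsilon/2$. The last term is then at most $\frac{6h}\epsilon\ln(2|\mathcal G|/\delta)\le\frac\epsilon2\mathrm{OPT}_{\mathcal G}/\beta$, which proves (b).

For (c), condition on the groups and on $\hat{\mathbf g}$. By Lemma 1, each sign has mean $(1-\frac1q)\frac1{q-1}-\frac1q=0$. By linearity, the expected profit is unchanged if we replace the signs by independent fair ones. Apply Lemma 2 with $\kappa=0$ and $\eta=\alpha$, sum over all triples, and use Jensen's inequality. This gives

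$$\mathbf E\big[(1-\alpha)T(\hat{\mathbf g})-P(\hat{\mathbf g})\big]\le\frac{3h\ln|\mathcal G|}\alpha\qquad\text{for all }\alpha\in(0,1].$$

Now use (2) and optimize over $\alpha$. If the optimizing $\alpha$ exceeds 1, the claimed bound is negative and holds trivially. ■

**Corollary 2** *If $\mathrm{OPT}_{\mathcal G}\ge\beta n$, then $n\ge\frac{15h}{\epsilon\max(\epsilon,\delta)}\ln(2|\mathcal G|/\delta)$ bidders suffice for the conclusion of Theorem 1(b).*

### 3.2 Limiting the Stake

A lost wager can cost a constant fraction of the profit. We can avoid this by staking less when the disagreement is large. Let $N\ge|\mathcal G|$ be public and put $H=50q^2h\ln(36N^2/\delta)$. For $i\in S_c$ define

$$d_{-i}=\sum_{j\in S_c\setminus\{i\}}|\hat g_a(j)-\hat g_b(j)|,\qquad\lambda_i=\min\Big\{1,\sqrt{H/(h+d_{-i})}\Big\}.$$

The *capped* mechanism follows Step 4 for bidder $i$ with probability $\lambda_i$, and otherwise gives him offer 0. It is incentive-compatible because $\lambda_i$ does not depend on $priv_i$.

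**Theorem 2** *With probability at least $1-\delta$, the capped mechanism earns at least $\mathrm{OPT}_{\mathcal G}/\beta-O(\frac h\delta\ln\frac{2N}\delta)$. In addition, for all $\epsilon,\delta'\in(0,1)$, with probability at least $1-\delta'$ it earns at least*

$$(1-\epsilon)\frac{\mathrm{OPT}_{\mathcal G}}\beta-O\Big(\frac{H+h\ln(1/\delta')}\epsilon\Big).$$

*Proof:* For each $c$ let $f_c=\hat g_a-\hat g_b$, and define

$$d_c=\sum_{i\in S_c}|f_c(i)|,\qquad W_c=\sum_{i\in S_c}\xi_i|f_c(i)|,\qquad E_c=f_c(S_a)-f_c(S_b).$$

Let $B=\frac12\sum_c(\hat g_a(S_c)+\hat g_b(S_c))$. Then

$$P(\hat{\mathbf g})=B+\tfrac12\sum_cW_c,\qquad T(\hat{\mathbf g})=B+\tfrac12\sum_cE_c,\qquad\sum_cd_c\le2B.$$

Fix $L>0$, an index $c$, and a difference $f$ of two profit vectors. By the Hoeffding and Chernoff bounds respectively, each of the inequalities

$$f(S_a)-f(S_b)\le\sqrt{2hL\|f\|_1},\qquad\|f\|_1\le6\sum_{i\in S_c}|f(i)|+24hL$$

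fails with probability at most $e^{-L}$.

Given the groups, $\hat{\mathbf g}$ and the $Z_c$, the signs are again independent. For $i\in S_c$, the mean of $\xi_i$ is $\lambda_i/(q-1)$ if $Z_c\neq0$, and $-\lambda_i$ otherwise. Let $\mu_c$ be the conditional mean of $W_c$. Apply Hoeffding's bound to $W_c$ and take a union bound over all these events. With probability at least $1-9N^2e^{-L}$, every $c$ satisfies

$$E_c\le\sqrt{12hLd_c}+7hL,\qquad W_c\ge\mu_c-\sqrt{2hLd_c}.\tag{3}$$

In particular, $W_c-E_c\ge\mu_c-5\sqrt{hLd_c}-7hL$.

For the first claim take $L=\ln(36N^2/\delta)$. With probability at least $1-\delta$, (3) holds and no $Z_c$ is zero. There are two cases.

- If $h+d_c\le H$, then $\mu_c\ge d_c/q$. Hence $\mu_c-5\sqrt{hLd_c}\ge-\frac{25}4qhL$.
- Otherwise $h+d_c\le2d_c$. Hence $\mu_c\ge\frac1q\sqrt{Hd_c/2}=5\sqrt{hLd_c}$.

Thus $P(\hat{\mathbf g})\ge T(\hat{\mathbf g})-O(qhL)$, and (2) gives the claim.

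For the second claim take $L=\ln(9N^2/\delta')$ and $K=H+h\ln(1/\delta')$, so that $hL\le K$. Since $h+d_{-i}\ge d_c$, we always have $\mu_c\ge-\sqrt{Hd_c}$. So (3) gives

$$T(\hat{\mathbf g})\le B+O(\sqrt{KB}+K)\le(1+\tfrac\epsilon2)B+O(K/\epsilon),$$

$$P(\hat{\mathbf g})\ge B-O(\sqrt{KB})\ge(1-\tfrac\epsilon2)B-O(K/\epsilon).$$

Eliminating $B$ and using (2) completes the proof. ■

### 3.3 Structural Risk Minimization, Counting and Covers

The refinements in [3] carry over. Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ have public size bounds $N_1\le N_2\le\cdots$, and set $\mathsf{pen}(k)=\frac{5h}\delta\ln(4k^2N_k/\delta)$. Let $k(g)$ be the least $k$ with $g\in\mathcal G_k$.

**Theorem 3** *Suppose that $\mathcal A$ maximizes $g(S')-\mathsf{pen}(k(g))$ on its input $S'$. Then with probability at least $1-\delta$, $\mathrm{RSW}$ earns at least $\max_k\big(\mathrm{OPT}_{\mathcal G_k}-3\,\mathsf{pen}(k)\big)$.*

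*Proof:* Give weight $1/(2k^2N_k)$ to each profit vector that first occurs in $\mathcal G_k$. These weights sum to at most 1. By Corollary 1 with $\alpha=0$, the profit is at least $\sum_c[\hat g_c(S_c)-\mathsf{pen}(k(\hat g_c))]$. By the choice of $\hat g_c$, this sum is at least $g(S)-3\,\mathsf{pen}(k(g))$ for every $g$. ■

Unlike the corresponding bound in [3, Theorem 2], this one has no factor $1-\epsilon$.

In Theorem 1, we may replace $|\mathcal G|$ by the number of functions that $\mathcal A$ can output on subsets of $S$: take these functions as $\mathcal H$.

We may also use covers. Following [3], call $\mathcal G'$ an *$L_1$ multiplicative $\gamma$-cover* of $\mathcal G$ if each $g\in\mathcal G$ has some $g'\in\mathcal G'$ with $\sum_i|g(i)-g'(i)|\le\gamma g(S)$.

**Corollary 3** *If $\mathcal G'$ is such a cover, then with probability at least $1-\delta$, $\mathrm{RSW}_{(\mathcal G,\mathcal A)}$ earns at least $(1/\beta-3\gamma)\mathrm{OPT}_{\mathcal G}-\frac{15h}\delta\ln(2|\mathcal G'|/\delta)$.*

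*Proof:* Apply Corollary 1 to $\mathcal G'$ with $\alpha=0$. Replacing each $\hat g_c$ by its representative $g'_c$ changes $P-T$ by at most $\sum_c\sum_i|\hat g_c(i)-g'_c(i)|\le3\gamma\,\mathrm{OPT}_{\mathcal G}$. ■

## 4 Attribute Auctions

### 4.1 Market Pricing

Let $C$ be a family of subsets of the attribute space, of VC-dimension $D\ge1$. A $k$-market pricing chooses $k$ disjoint members of $C$, a price for each, and a price for the remaining bidders. Let $\mathrm{OPT}_k$ be the best profit of such a pricing.

Rounding prices down to multiples of $h/n$ loses at most $h$ in total. By Sauer's lemma, at most $(n+1)^{kD+k+1}$ rounded pricings differ on the public attributes. Theorem 3 therefore gives the following.

**Corollary 4** *Given an exact algorithm for the penalized problem, with probability at least $1-\delta$, $\mathrm{RSW}$ earns at least*

$$\max_{k\ge1}\Big[\mathrm{OPT}_k-O\Big(\frac h\delta\Big(kD\ln(n+1)+\ln\frac1\delta\Big)\Big)\Big].$$

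When values lie in $[1,h]$ we have $\mathrm{OPT}_k\ge n$. So for fixed $\delta$, $\tilde O(hkD/\epsilon)$ bidders suffice to earn $(1-\epsilon)\mathrm{OPT}_k$.

### 4.2 Lower Bounds

The lower bounds apply to every mechanism that, for fixed coins, presents each bidder with a price in $[0,\infty]$ that does not depend on his bid. The prices need not come from $\mathcal G$. We use the standard two-valued distribution of [3, Theorem 9] and [7], at a market size matched to the failure probability.

**Theorem 4** *Let $h\ge2$, let $k\ge1$ be an integer, and let $\epsilon,\delta\in(0,1/32]$.*

*(a) There is an attribute auction with $|\mathcal G|=2^k$ in which every mechanism has an input with*
$$\mathrm{OPT}_{\mathcal G}\ge\frac{hk}{1000\,\epsilon\max(\epsilon,\delta)}$$
*on which it earns at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ with probability less than $1-\delta$.*

*(b) If a production cost is allowed, the same holds with $\epsilon\delta$ in place of $\epsilon\max(\epsilon,\delta)$.*

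*Proof:* Let $\theta=\max(\epsilon,\delta)$ for (a) and $\theta=\delta$ for (b). Set

$$s=\Big\lfloor\frac{h-1}{256\theta^2}\Big\rfloor,\qquad Q=\Big\lfloor\frac{\theta ks}\epsilon\Big\rfloor.$$

Since $\lfloor x\rfloor\ge3x/4$ for $x\ge3$, we have $s\ge h-1$ and $s\ge3h/(2048\theta^2)$. It follows that $\theta ks/\epsilon\ge3$, and hence that $Q\ge hk/(1000\epsilon\theta)$.

There are $k$ markets of $s$ bidders each. Their values are independent, equal to $h$ with probability $1/h$ and to 1 otherwise. The class $\mathcal G$ chooses price 1 or price $h$ in each market.

If $Q\ge ks$, which always holds in case (a), add $Q-ks$ bidders of value 1 whom every function prices at 1. Otherwise, impose a cost of $ks-Q$ for serving any nonempty set. Let $Y\ge ks$ be the best revenue that $\mathcal G$ obtains from the $k$ markets. In both cases,

$$\mathrm{OPT}_{\mathcal G}=Y-ks+Q\ge Q.$$

We first bound $\mathbf EY$. In one market, let $V$ be the revenue at price $h$ minus the revenue at price 1. It is a sum of $s$ independent centered variables, each with variance $h-1$ and absolute value at most $h-1$. So $\mathbf EV^2=s(h-1)$, and

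$$\mathbf EV^4\le3s^2(h-1)^2+s(h-1)^3\le4(\mathbf EV^2)^2.$$

By Hölder's inequality,

$$\mathbf E\max(V,0)=\tfrac12\mathbf E|V|\ge\frac{(\mathbf EV^2)^{3/2}}{2(\mathbf EV^4)^{1/2}}\ge\tfrac14\sqrt{s(h-1)}\ge4\theta s.$$

Hence $\mathbf E[Y-ks]\ge4\theta ks$.

Let $X\ge0$ be the mechanism's revenue from the $k$ markets. Any price earns at most 1 in expectation from one of these bidders, so $\mathbf EX\le ks$. Whenever the mechanism's profit is positive, it is at most $X-ks+Q$. Earning $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ therefore requires

$$X\ge ks+(1-\epsilon)(Y-ks)-\epsilon Q.$$

If this had probability at least $1-\delta$ on every input, we would get

$$\mathbf EX\ge(1-\delta)\big(1+4\theta(1-\epsilon)-\theta\big)ks\ge(1-\theta)(1+2\theta)ks>ks,$$

a contradiction. ■

For $|\mathcal G|\ge2$ and $\delta\ge1/|\mathcal G|$, we have $\ln(2|\mathcal G|/\delta)\le3\ln|\mathcal G|$. In this range, part (a) matches Theorem 1(b) with $\beta=1$ up to a constant factor.

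## 5 Production Costs and Multicast Pricing

When bidders share costs or supply, different groups can no longer be priced independently. We instead select one function for everybody.

### 5.1 Selecting a Single Function

Call a set of feasible allocations *downward-closed* if an allocation stays feasible when any bidder's share is taken away. Suppose we have $N\ge2$ deterministic mechanisms $\mathcal M_g$, each incentive-compatible and feasible. Suppose also that each has a *score* $F_g$. A score is a function of the reports that changes by at most $\Delta$ when one report changes. Put $\tau=8\Delta/\delta$, and consider the following mechanism.

1. Draw independent bonuses $R_g\in[0,\tau\ln(N+1)]$ with $\Pr[R_g>x]=\big((N+1)e^{-x/\tau}-1\big)/N$. The *leader* is the $g$ that maximizes $F_g+R_g$, and its *lead* is its margin over the runner-up.
2. *Admit* bidder $i$ if the lead exceeds $2\Delta$ when his report is replaced by a fixed default report.
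3. Run the mechanism of the true leader on all the reports. Admitted bidders receive their allocations and make their payments. The others receive nothing and pay nothing.

**Theorem 5** *Under any downward-closed constraint, this mechanism is incentive-compatible and always feasible. With probability at least $1-\delta$, its outcome is exactly that of some $\mathcal M_g$ with*

$$F_g\ge\max_{g'}F_{g'}-\frac{8\Delta}\delta\ln(N+1).$$

*Proof:* Fix the bonuses and the reports of all bidders but $i$. Whether $i$ is admitted does not depend on his report. If he is admitted, the leader is the same for all his reports, since each score is within $\Delta$ of its value at the default. He therefore either gets nothing or faces a fixed incentive-compatible mechanism. Feasibility follows from downward closure.

The leader's score is always within $\tau\ln(N+1)$ of the best. If the true lead exceeds $4\Delta$, every bidder is admitted. It remains to bound the probability of a smaller lead.

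On its support, $R_g$ has density $\frac1\tau(\Pr[R_g>x]+\frac1N)$. So for every real $x$,

$$\Pr[x<R_g\le x+4\Delta]\le\frac{4\Delta}\tau\Big(\Pr[R_g>x]+\frac1N\Big).$$

Condition on the other bonuses and take $x=\max_{g'\ne g}(F_{g'}+R_{g'})-F_g$. This shows that $g$ leads by at most $4\Delta$ with probability at most $\frac{4\Delta}\tau(\Pr[g\text{ leads}]+\frac1N)$. Summing over $g$ gives $8\Delta/\tau=\delta$. ■

With unlimited supply we may take $F_g=g(S)$ and $\Delta=h$. So a seller who can enumerate $\mathcal G$ obtains the fast rate while offering all bidders the same pricing function, except with probability $\delta$.

### 5.2 Arbitrary Monotone Costs

**Theorem 6** *Consider an attribute auction with any production cost and a class $\mathcal G$ of $N\ge2$ pricing functions. There is an incentive-compatible mechanism that always serves a set of finite cost and, with probability at least $1-\delta$, has profit at least*

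$$\mathrm{OPT}_{\mathcal G}-\frac{8h}\delta\ln(N+1).$$

*Proof:* Let $\mathcal M_g$ serve a set that attains the maximum in (1), with ties broken in a fixed order, and charge each served bidder $p_i$. A report matters only through whether it accepts $p_i$. Accepting is optimal when $v_i\ge p_i$ and declining is optimal otherwise, so $\mathcal M_g$ is incentive-compatible. Its profit is $F_g$.

Removing an accepting bidder from a set loses at most $h$ in revenue and does not increase the cost. Hence one report changes $F_g$ by at most $h$, and the sets of finite cost are downward-closed. Apply Theorem 5 with $\Delta=h$. ■

Thus $\mathrm{OPT}_{\mathcal G}\ge\frac{8h}{\epsilon\delta}\ln(N+1)$ suffices for a $1-\epsilon$ fraction of the optimal profit. By Theorem 4(b), this is optimal up to a constant for all $\epsilon,\delta\le1/32$. In the failure event, the admitted bidders may not cover their cost. No such deficit can occur under a pure feasibility constraint.

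In multicast pricing, the bidders sit at the $\ell$ nodes of a tree, and the seller pays for the edges that connect the served bidders to the root. Allow each node a price that is a multiple of $h/n$. Theorem 6 then comes within $O(h\ell\ln(n+1)/\delta)$ of the best profit obtainable with one price per node. The guarantees of [12] and [3, Section 7] assume that revenue exceeds cost by a factor of $4$ and $1/\epsilon$ respectively. Ours needs no such assumption, although it enumerates exponentially many price vectors.

## 6 Combinatorial Auctions

### 6.1 Unlimited Supply

Suppose that $\mathcal A$ returns a vertex of the subdivision of price space induced by the bidders' demands. By [3, Lemma 5 and Theorem 13], the number of its possible outputs is at most

- $(n+m)^m$ for single-minded bidders;
- $n^m(m+1)^{2m}$ for unit-demand bidders;
- $n^m2^{2m^2}$ for general bidders.

For fixed $\delta$, the additive loss in Theorem 1(a) is therefore $O(hm\ln(n+m))$ in the first two cases and $O(hm(m+\ln n))$ in the third.

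Alternatively, the discretization of [3, Theorem 12] loses an $O(\epsilon)$ fraction of the revenue and leaves $\ln|\mathcal G|=\tilde O(m)$. With an algorithm for that class, $\mathrm{OPT}_{\mathcal G}\ge\tilde O(\beta hm/\epsilon)$ suffices for general bidders.

### 6.2 Limited Supply

Now require the allocation $x=(x_1,\dots,x_n)$ of bundles to lie in a downward-closed set $\mathcal F$. For example, $\mathcal F$ may impose any supply limit on each item. Valuations are arbitrary functions with values in $[0,h]$ and $v_i(\emptyset)=0$.

A pricing function gives bidder $i$ prices $p_i(\cdot)\ge0$ with $p_i(\emptyset)=0$. An allocation is *envy-free* for it if every bidder receives a bundle that maximizes $v_i-p_i$. Let $\mathrm{OPT}_{\mathcal G}$ be the largest revenue of a function in $\mathcal G$ together with a feasible envy-free allocation.

One bidder can make a pricing function infeasible, so this revenue cannot serve as a score. We relax it by charging for envy, and implement the relaxation with a VCG auction at discounted prices. The proportional discount is an idea of Nisan, used for discretization in [3, Theorem 12].

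**Theorem 7** *Let $\mathcal G$ consist of $N\ge2$ pricing functions, and let $\epsilon\in(0,1)$. There is an incentive-compatible, always feasible mechanism that earns at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ with probability at least $1-\delta$ whenever*

$$\mathrm{OPT}_{\mathcal G}\ge\frac{64h}{\epsilon^2\delta}\ln(N+1).$$

*Proof:* Let $\gamma=\epsilon/2$ and fix $g$. Define the envy of bidder $i$ at the bundle $x_i$, and the score of $g$, by

$$e_i(x_i)=\max_J\big[v_i(J)-p_i(J)\big]-\big[v_i(x_i)-p_i(x_i)\big],\qquad F_g=\max_{x\in\mathcal F}\sum_i\Big(p_i(x_i)-\frac{e_i(x_i)}\gamma\Big).$$

Envy is nonnegative, and it vanishes on envy-free allocations. So $\max_gF_g\ge\mathrm{OPT}_{\mathcal G}$. Since $v_i(J)-v_i(x_i)\in[-h,h]$, a change in $v_i$ moves $e_i(x_i)$ by at most $2h$. We may therefore take $\Delta=2h/\gamma$.

Put $w_i=v_i-(1-\gamma)p_i$. The objective that defines $F_g$ equals $\frac1\gamma\sum_iw_i(x_i)$ plus a term that does not depend on $x$. Let $\mathcal M_g$ choose a maximizer $x$ and charge bidder $i$

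$$(1-\gamma)p_i(x_i)+\Big[\max_{x'\in\mathcal F,\ x'_i=\emptyset}\ \sum_{j\ne i}w_j(x'_j)-\sum_{j\ne i}w_j(x_j)\Big].$$

His utility is $\sum_jw_j(x_j)$ minus the maximum in the bracket, and that maximum does not depend on his report. So truthful reporting is optimal and gives him nonnegative utility.

The bracket is nonnegative by downward closure. Hence $\mathcal M_g$ earns at least $(1-\gamma)\sum_ip_i(x_i)\ge(1-\gamma)F_g$. By Theorem 5, with probability at least $1-\delta$ the revenue is at least

$$(1-\gamma)\Big(\max_gF_g-\frac{16h}{\gamma\delta}\ln(N+1)\Big).\tag{4}$$

Under the hypothesis, this is at least $(1-\epsilon/2)^2\,\mathrm{OPT}_{\mathcal G}\ge(1-\epsilon)\mathrm{OPT}_{\mathcal G}$. ■

**Corollary 5** *Let $\mathrm{OPT}$ be the best envy-free revenue over all item-pricings, under arbitrary supplies. There is an incentive-compatible mechanism that earns at least $(1-\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$ whenever $\mathrm{OPT}\ge C\frac{hm}{\epsilon^2\delta}\ln(2nm/\epsilon)$, where $C$ is an absolute constant.*

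*Proof:* An item priced above $h$ is never demanded, so we may assume that the optimal prices lie in $[0,2h]$. Let $\mathcal G$ consist of the item-pricings whose prices are multiples of $\gamma h/(nm)$ in that range, where $\gamma=\epsilon/2$.

Round the optimal prices down to this grid and keep the optimal allocation. Each bidder then has envy at most $\gamma h/n$, and his payment falls by at most $\gamma h/n$. So $\max_gF_g\ge\mathrm{OPT}-2h$. Now apply (4) with $\ln(N+1)=O(m\ln(2nm/\epsilon))$. ■

## 7 Conclusions and Discussion

At fixed confidence, mechanism design needs fewer bidders than the analogy with agnostic learning suggests. A mechanism sees every bid but one, so it can correlate its errors and confine the unavoidable expected loss to a rare event. For unlimited supply with $\beta=1$, small $\epsilon$ and $\delta$, and $\delta\ge1/|\mathcal G|$, the profit required in the worst case is

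$$\Theta\Big(\frac{h\ln|\mathcal G|}{\epsilon\max(\epsilon,\delta)}\Big).$$

For single-parameter bidders with general production costs, it is $\Theta(h\ln|\mathcal G|/(\epsilon\delta))$.

Two questions remain open. For combinatorial bidders with limited supply, our bounds at fixed $\delta$ leave a gap between $1/\epsilon$ and $1/\epsilon^2$. We also do not know which cost functions admit a fast-rate reduction that, like Theorem 1, uses only an approximation algorithm as a black box.
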